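\documentclass[a4paper,aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ey}{\mathbb{E}_y}
\newcommand{\Id}{\mathds{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\renewcommand{\SS}{\mathcal{S}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketv}[1]{|#1\rangle\!\rangle}
\newcommand{\brav}[1]{\langle\!\langle #1|}
\DeclareMathOperator{\tr}{tr}
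\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact storage and retrieval of measurements and gates
costs $1/N$ per parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown quantum operation is used $N$ times, stored in a quantum memory, and
must later be reproduced exactly, with some probability of a heralded failure.
We prove that for every compact smooth $m$-parameter family of projective
measurements or unitary gates the optimal failure probability is $m/N+o(1/N)$.
No symmetry is assumed, and the constant depends neither on the dimension of the
system nor on the shape of the family. The law extends to extremal instruments
whose parameters all admit Heisenberg scaling. Three rounds of parallel queries
attain it, and indefinite causal order cannot improve it. For von Neumann
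measurements in dimension $d$ the constant is $d(d-1)$, and the success
probability never exceeds $N/(N+d(d-1))$. We also find the constant for the set
of all POVMs with a given number of outcomes. Parallel storage of von Neumann
measurements is strictly worse in every dimension. For a qubit its constant is
$3\pi/4$ instead of $2$, and the parallel optimum $N/(N+3)$ suggested by earlier
numerics is exceeded for all $N\ge10$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a black box performing an unknown quantum operation can be used $N$
times today, while the state on which it should act arrives tomorrow. Storage
and retrieval (SAR), also called $N\to1$ learning, is the task of bridging this
gap with a quantum memory. Because of the no-programming theorem~\cite{nielsen},
one has to accept either a small error or a small probability of failure. In the
second version, probabilistic SAR (PSAR), the retrieved operation must be exact
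whenever the scheme reports success.

For groups of unitary gates much is known. Bisio \emph{et al.}~\cite{bisio2010}
reduced the approximate version to estimation. Sedl\'ak, Bisio and
Ziman~\cite{sbz} proved that an arbitrary gate in dimension $d$ is retrieved
with optimal probability $N/(N+d^2-1)$, and Sedl\'ak and Ziman~\cite{sz}
obtained $N/(N+1)$ for qubit phase gates. Both proofs rest on the group
structure, which makes parallel storage optimal. Later works treat a pair of
gates~\cite{two} and unitary superchannels~\cite{yokojima}. Probabilistic
port-based teleportation (PBT)~\cite{ishizaka,studzinski} attains $N/(N+d^2-1)$
for every channel with a $d$-dimensional input, and is therefore the general
benchmark.

Measurements are harder, since their optimal storage need not be
parallel~\cite{bisio2011}. Lewandowska, Kukulski, Pawela and
Pucha{\l}a~\cite{lkpp} showed that approximate SAR of von Neumann measurements
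has infidelity $\Theta(1/N^2)$ and proposed PSAR as the next problem. On
numerical evidence they reported that parallel storage of a qubit measurement
achieves exactly the PBT value $N/(N+3)$, and that adaptive storage does
slightly better. Indefinite causal order was brought into the approximate
problem in Ref.~\cite{lk}. Recently Turobo\'s, Marcinkowska and
Pucha{\l}a~\cite{tmp} studied the memory needed for PSAR of general POVMs. They
left open whether the PBT success probability can be improved with black-box
access to the measurement.

Here we solve these problems to leading order in $1/N$, and find that the
answers follow a single rule: \emph{each unknown parameter contributes $1/N$ to
the failure probability}. The constants $d^2-1$ and $1$ of Refs.~\cite{sbz,sz}
are two instances of it, and von Neumann measurements give $d(d-1)$. The rule
holds for all compact smooth families of gates or projective measurements,
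without any symmetry. For example, an $m$-parameter family of circuits on $n$
qubits has constant $m$, where PBT gives $4^n-1$. The number of parameters is
known to govern a different resource, the size of an approximate program for a
known gate~\cite{yrc,hym}. Those results do not determine the number of queries
or the probability of exact retrieval.

Section~\ref{sec:problem} defines the task and states the main results.
Section~\ref{sec:bounds} explains the two matching bounds and derives the
theorems from them. Section~\ref{sec:qubit} solves parallel storage of qubit
measurements, and Section~\ref{sec:concl} discusses what remains open. The
appendices contain the complete proofs of the bounds.

\section{Problem formulation}\label{sec:problem}

\subsection{Mathematical framework}

Let $\HH=\C^d$ with $d\ge2$. The set $\Omega$ of states on $\HH$ is a convex
body of dimension $D=d^2-1$ in the affine space of Hermitian matrices of unit
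trace. Gradients and volumes on it refer to the Hilbert--Schmidt metric. We
write $\ketv{X}=\sum_iX\ket{i}\otimes\ket{i}$, use the operator norm for
matrices, and omit identity tensor factors.

A \emph{dilation} of a channel $\CC$ from $\HH$ to $\KK$ is an isometry
$V:\HH\to\KK\otimes E$ with $\CC(\rho)=\tr_E(V\rho V^\dagger)$. The spaces $\KK$
and $E$ are finite dimensional. The \emph{Kraus span} of $\CC$ is the real
vector space
\begin{equation}
\sS=\{V^\dagger BV:\ B\text{ Hermitian on }E\}.
\end{equation}
It contains $\Id$ and does not depend on the dilation.

An \emph{instrument} is a channel with output $\KK=\bigoplus_i\KK_i$ and Kraus
operators $A_{ia}:\HH\to\KK_i$, where $i$ is the outcome. Its dilation is
$V=\sum_{i,a}A_{ia}\otimes\ket{i,a}$. Ordinary channels have one outcome, and
POVMs have $\KK_i=\C$. An instrument is extremal if and only if its Kraus
operators can be chosen so that the products $A_{ia}^\dagger A_{ib}$ are
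linearly independent~\cite{choi,extremal}.

\begin{definition}\label{def}
A \emph{coherent family with $m$ parameters} is a smooth embedding
$\theta\mapsto\CC_\theta$ of a compact connected manifold of dimension $m\ge1$,
possibly with boundary, into the set of instruments with given spaces $\KK_i$.
Near each point it must have smooth Kraus operators $A_{ia}(\theta)$, with
dilation $V_\theta$, such that
\begin{enumerate}
\item[(C1)] the products $A_{ia}^\dagger A_{ib}$ are linearly independent;
\item[(C2)] the Hermitian matrices $H_j=-iV_\theta^\dagger\partial_jV_\theta$,
$j=1,\dots,m$, are linearly independent modulo the Kraus span of $\CC_\theta$.
\end{enumerate}
\end{definition}

Condition (C2) says that the criterion of Zhou and Jiang~\cite{zj} for
Heisenberg scaling holds in every direction. Both conditions are automatic for
embedded families of gates and of projective measurements. For a gate,
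$\sS=\R\Id$, and a Hamiltonian is scalar only if the corresponding derivative of
the channel vanishes. For a projective measurement $\{P_i\}$, take
$A_{ia}=\bra{e_{ia}}$, where $(e_{ia})_a$ is a smooth orthonormal basis of the
range of $P_i$. Then (C1) holds, $\sS$ consists of the Hermitian matrices
commuting with all $P_i$, and $\partial_jP_i=-i[H_j,P_i]$, which gives (C2).

\subsection{Learning setup}

A \emph{storage} is a completely positive map $\SS$ such that
$\SS(C^{\otimes N})$ is a state of a finite-dimensional memory whenever $C$ is
the Choi matrix of a channel from $\HH$ to $\KK$. This covers parallel circuits,
adaptive circuits and processes of indefinite causal order. A \emph{retrieval}
is a completely positive, trace non-increasing map $\RR$. The pair is an exact
scheme for a set of channels if each member $\CC$ satisfies
\begin{equation}\label{eq:exact}
\RR\big(\rho\otimes\SS(C^{\otimes N})\big)=p(\CC)\,\CC(\rho)
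\qquad\text{for all }\rho\in\Omega .
\end{equation}
Let $p_N$ be the supremum of $\inf_\CC p(\CC)$ over exact schemes. Let
$p_N^{\rm par}$ be the same supremum over schemes that make all $N$ queries in
parallel. In asymptotic statements the set of channels is fixed and
$N\to\infty$.

\begin{theorem}\label{thm:main}
Every coherent family with $m$ parameters has
\begin{equation}
p_N=1-\frac mN+o\!\left(\frac1N\right).
\end{equation}
This value is attained by three rounds of parallel queries with classical
feed-forward.
\end{theorem}

The set of all POVMs is not a coherent family, but our bounds determine its
constant too.

\begin{theorem}\label{thm:povm}
Let $r\ge2$ and write $d=d_1+\dots+d_r$ with nonnegative integers that differ by
at most one. The set of all $r$-outcome POVMs on $\C^d$ has
\begin{equation}
p_N=1-\frac{d^2-\sum_id_i^2}{N}+o\!\left(\frac1N\right).
\end{equation}
\end{theorem}

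This constant is always smaller than the PBT constant $d^2-1$, which answers the
question of Ref.~\cite{tmp}. For $r\ge d$ it equals $d(d-1)$, so to leading
order von Neumann measurements are as hard to store as arbitrary ones. For them
we can say more.

\begin{theorem}\label{thm:vn}
The set of von Neumann measurements on $\C^d$ has $p_N=1-d(d-1)/N+o(1/N)$.
Moreover,
\begin{equation}\label{eq:vn}
p_N\le\frac{N}{N+d(d-1)}\quad\text{for every }N,
\qquad\text{and}\qquad
\liminf_{N\to\infty}N\big(1-p_N^{\rm par}\big)>d(d-1).
\end{equation}
\end{theorem}

\section{Probability bounds}\label{sec:bounds}

We now state the two bounds on $p_N$ and describe the ideas behind them. They
are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
(a) A coherent family with $m$ parameters has exact three-round schemes with
failure probability at most $(m+o(1))/N$.

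(b) A compact set of channels whose Kraus spans have dimension at least $s$ has
exact two-round schemes with failure probability at most $(d^2-s+o(1))/N$.
\end{lemma}

Parallel queries to a channel can be turned into parallel queries to a random
dilation $V$ of it~\cite{girardi,yoshida}. We use them to prepare a
superposition of product probes,
\begin{equation}
\pi^n_V=\int^\oplus_\Omega\sqrt{w(\rho)}\;\ketv{V\sqrt\rho}^{\otimes n}\,d\rho,
\end{equation}
where $w$ is a probability density. Retrieval is based on the linear map
$\psi\otimes\pi_V^n\mapsto V\psi\otimes\pi_V^{n-1}$. The divergence theorem on
$\Omega$ shows that this map is a contraction up to a term of order $1/n$. For
constant $w$ its squared norm is at most $1+D/n$, which recovers the PBT value
$n/(n+D)$.

Thus PBT pays for each of the $D$ dimensions of $\Omega$. Two kinds of them can
be made free. Directions in the Kraus span are paid for by a weak filter on the
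environment of $V$. The filter averages to a multiple of the identity, so the
retrieved channel stays exact. Directions along which the relevant memory states
acquire no phase are removed by a filter on the memory. Only $m$ directions
remain. The density $w$ and the filters are chosen using a preliminary estimate
of the channel. A wrong estimate lowers the success probability, but never
spoils exactness.

\subsection{Upper bound}

\begin{lemma}\label{lem:upper}
A coherent family with $m$ parameters has $\liminf_NN(1-p_N)\ge m$.
\end{lemma}

On the scale $1/N$ in parameter space, any storage has a limiting frequency
distribution $f$. It is supported on the convex body of joint expectation values
of the $H_j$ and of the Kraus span. We slice this body by fixing the
expectations on the Kraus span. Positivity of the failure effect implies that
the limit of $N(1-p_N)$ is at least the $f$-average of the divergence of any
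vector field with values in a single slice. Transporting every slice onto a
nearly largest one gives a field with divergence at least $m-\eps$. This last
step is Gromov's argument for the isoperimetric inequality, see Ref.~\cite{fmp}.
The frequency picture is familiar from Heisenberg-limited
metrology~\cite{pi,gdd}.

\begin{proof}[Proof of Theorems~\ref{thm:main}--\ref{thm:vn}]
Theorem~\ref{thm:main} combines Lemma~\ref{lem:lower}(a) with
Lemma~\ref{lem:upper}.

Projective measurements with ranks $d_1,\dots,d_r$ form a coherent family with
$d^2-\sum_id_i^2$ parameters. This gives the upper bound on $p_N$ in
Theorem~\ref{thm:povm}, and the first claim of Theorem~\ref{thm:vn}.

The Kraus span of any POVM contains all Hermitian matrices supported on the
range of a single effect. The $r$ ranges span $\HH$, so we can choose a subspace
of each such that $\HH$ is their direct sum. The spaces of matrices supported on
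these subspaces are linearly independent. The balanced partition minimizes the
sum of squares, so $\dim\sS\ge\sum_id_i^2$. Lemma~\ref{lem:lower}(b) now
completes Theorem~\ref{thm:povm}. Equation~\eqref{eq:vn} is proved in
Appendix~\ref{app:vn}.
\end{proof}

\begin{corollary}
A known extremal instrument preceded by an unknown unitary gate has
$p_N=1-(d^2-\dim\sS)/N+o(1/N)$. In particular, a SIC POVM in an unknown
reference frame can be retrieved with failure probability $o(1/N)$.
\end{corollary}

\begin{proof}
One bound is Lemma~\ref{lem:lower}(b). For the other, consider the dilations
$Ve^{i\theta\cdot H}$, where the $H_j$ form a basis of a complement of $\sS$.
They satisfy (C1) and (C2) at $\theta=0$, and this is all that the proof of
Lemma~\ref{lem:upper} uses.
\end{proof}

\section{Qubit case}\label{sec:qubit}

For qubit von Neumann measurements the optimal constant is $2$, and PBT gives
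$3$. The best parallel scheme lies strictly between the two.

\begin{theorem}\label{thm:qubit}
Qubit von Neumann measurements have $p_N^{\rm par}=1-\frac{3\pi}{4N}+o(1/N)$.
Furthermore, $p_N^{\rm par}>N/(N+3)$ for all $N\ge10$.
\end{theorem}

\subsection{Reduction to unambiguous discrimination}

Let the unknown basis be $U\ket\pm$ with $U\in SU(2)$. A scheme that never
reports the wrong outcome on the inputs $U\ket\pm$ implements effects
proportional to the correct projectors. A recorded random rotation and a random
relabeling of the outcomes replace the proportionality factors by their common
average. Hence $1-p_N^{\rm par}$ is the least average failure probability of
identifying the input $U\ket\pm$ unambiguously.

After a random rotation and permutation, the marginal state of the $N$ probes is
a combination of the projectors onto total spin $j=N/2,N/2-1,\dots$. We may use
its canonical purification, because every other extension is obtained from it by
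a channel on the memory. Let $k$ be half the difference between the numbers of
outcomes $+$ and $-$. Up to an isometry that depends only on the outcome string,
the memory contains $k$ and the unnormalized vector
\begin{equation}
\bigoplus_{j\ge|k|}\sqrt{(2j+1)q_j}\;U_j\ket{j,k},
\qquad q_j\ge0,\qquad\sum_j(2j+1)^2q_j=1 .
\end{equation}
Here $U_j$ is the spin-$j$ representation, and every such sequence $(q_j)$
occurs.

Put $q_{N/2+1}=0$. Couple the input qubit to the memory and average over $U$. By
Schur's lemma the problem splits into blocks labeled by $k$ and the total spin
$l-\frac12$. If $|k|=l$, only one of the two inputs contributes and no failure
is needed. If $|k|<l$, the Clebsch--Gordan coefficients show that we must
distinguish the two vectors
$2^{-1/2}\big(\sqrt{(l\pm k)q_{l-1}},\,\mp\sqrt{(l\mp k)q_l}\big)$, whose norms
include their probabilities. With $\Delta_l=q_{l-1}-q_l$, their Gram matrix is
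\begin{equation}\label{eq:gram}
lq_l\,\Id+\frac{\Delta_l}2
\begin{pmatrix}l+k&\sqrt{l^2-k^2}\\ \sqrt{l^2-k^2}&l-k\end{pmatrix}.
\end{equation}
The least failure probability in the block is the least trace of a positive
matrix obtained from~\eqref{eq:gram} by lowering its diagonal~\cite{jaeger}. It
is at least $|\Delta_l|\sqrt{l^2-k^2}$, with equality if
$0\le\Delta_l\le2q_l$. For $l=N/2+1$ it equals $l\Delta_l$.

\subsection{Optimal parallel scheme}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}]
The label $l$ runs over $N/2+1,N/2,\dots$, with $l\ge1$. Define
\begin{equation}
\alpha_l=\sum_{k=-l+1}^{l-1}\sqrt{l^2-k^2}=\frac{\pi l^2}2+O(l),
\qquad Z_l=\sum_{j<l}(2j+1)^2=\binom{2l+1}3 .
\end{equation}
The normalization reads $\sum_lZ_l\Delta_l=1$. Therefore
\begin{equation}
1-p_N^{\rm par}\ge\min_q\sum_l\alpha_l|\Delta_l|
\ge\min_{l\le N/2+1}\frac{\alpha_l}{Z_l}=\frac{3\pi}{4N}\,(1+o(1)).
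\end{equation}
Conversely, if $0\le\Delta_l\le2q_l$ for all $l\le N/2$, we can achieve the
failure probability
\begin{equation}\label{eq:qfail}
\binom{N+2}2\Delta_{N/2+1}+\sum_{l\le N/2}\alpha_l\Delta_l .
\end{equation}
Let $\Delta_l$ take a common value for the $\lfloor\sqrt N\rfloor$ largest $l$
and vanish otherwise. Then~\eqref{eq:qfail} equals $\frac{3\pi}{4N}(1+o(1))$.

For the second claim take $\Delta_{N/2}=2\Delta_{N/2+1}$, with all other
$\Delta_l$ zero. Since $\binom{N+2}2/Z_{N/2+1}=3/(N+3)$, this scheme beats
$N/(N+3)$ exactly when
\begin{equation}
\alpha_{N/2}<\frac{N(N^2-1)}{2(N+3)} .
\end{equation}
Concavity of the semicircle gives $\alpha_{N/2}\le\pi N^2/8$, which settles
$N\ge12$. The remaining cases are $\alpha_5<37.97<495/13$ and
$\alpha_{11/2}<46.15<330/7$.
\end{proof}

\section{Conclusions and discussion}\label{sec:concl}

We have found the leading cost of exact storage and retrieval for all compact
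smooth families of gates and projective measurements, for coherent families of
extremal instruments, and for the set of all POVMs. For coherent families the
cost counts the unknown parameters. The small adaptive advantage observed in
Ref.~\cite{lkpp} turns out to be a leading-order effect in every dimension. By
Lemma~\ref{lem:lower}(b), a single step of classical feed-forward captures all
of it for von Neumann measurements. Further adaptivity and indefinite causal
order can only affect lower-order terms.

The $o(1/N)$ terms depend on the family, and we make no claim about the gate
complexity of the schemes. For von Neumann measurements, PBT and
Eq.~\eqref{eq:vn} together fix $1-p_N$ within a factor $1+1/d$ for all $N$, but
its exact value remains unknown. So does the general form of the constant when
(C1) or (C2) fails. It is not always the number of parameters: a device that
prepares an unknown pure state is stored perfectly with one use.

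\appendix

\section{Proof of lower bound}\label{app:lower}

\subsection{The memory state}

Put $\YY=\KK\otimes E$. A \emph{weight} is a probability density $w$ on $\Omega$
that is smooth and strictly positive up to the boundary. In this appendix,
integrals are over $\Omega$ unless indicated otherwise. Let $\WW_n$ be the
Hilbert space of functions $\Omega\to\Sym^n(\YY\otimes\HH)$ that are square
integrable against $w$. For an isometry $V:\HH\to\YY$ define the unit vector
$\pi_V^n\in\WW_n$ by
\begin{equation}
\pi_V^n(\rho)=\ketv{V\sqrt\rho}^{\otimes n}.
\end{equation}
It is produced by applying $V^{\otimes n}$ to a fixed state. By the Schmidt
decomposition of that state, a finite-dimensional ancilla suffices. A
holomorphic polynomial vanishing on all isometries is zero, so the vectors
$\ketv V^{\otimes n}$ span the symmetric subspace. Hence the $\pi_V^n$ span
\begin{equation}\label{eq:Mn}
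\MM_n=\big\{\rho\mapsto(\Id_\YY\otimes\sqrt\rho^{\,\top})^{\otimes n}\xi\ :\
\xi\in\Sym^n(\YY\otimes\HH)\big\}.
\end{equation}
Matrix-valued functions on $\Omega$ act on these spaces by pointwise
multiplication. One such function is
\begin{equation}\label{eq:b}
b(\rho)=\big(D+\tr(\rho\,\nabla\log w)\big)\Id_\HH-\nabla\log w ,
\end{equation}
where the gradient is a traceless Hermitian matrix. The function $b$ is bounded,
and $wb$ is linear in $w$.

\begin{lemma}\label{lem:T}
There is a linear map $T:\HH\otimes\MM_n\to\YY\otimes\MM_{n-1}$ with
$T(\psi\otimes\pi_V^n)=V\psi\otimes\pi_V^{n-1}$ for all $\psi$ and all
isometries $V$. It satisfies
$\|T\zeta\|^2\le\|\zeta\|^2+\frac1n\langle\zeta,b\zeta\rangle$.
\end{lemma}

\begin{proof}
For isometries $V,V'$ put
$a(\rho)=\tr(\rho V^\dagger V')=\langle\!\langle V\sqrt\rho\ketv{V'\sqrt\rho}$.
For a fixed state $\sigma$,
\begin{equation}
\dv\big[(\rho-\sigma)\,wa^n\big]
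=wa^n\big(n+\tr(\sigma b)\big)-n\,wa^{n-1}\tr(\sigma V^\dagger V').
\end{equation}
Let $\mathbf n(\rho)$ be the outer normal of $\partial\Omega$, and let
$\beta=\tr(\rho\,\mathbf n)\Id-\mathbf n$. By convexity
$\tr(\sigma\beta)=\tr[(\rho-\sigma)\mathbf n]\ge0$ for every state $\sigma$, so
$\beta\ge0$. Since $\sigma$ is arbitrary, the divergence theorem gives the
matrix identity
\begin{equation}
V^\dagger V'\int wa^{n-1}
=\int\Big(\Id+\frac bn\Big)wa^n-\frac1n\int_{\partial\Omega}\beta\,wa^n .
\end{equation}
For $\zeta=\sum_l\psi_l\otimes\pi^n_{V_l}$ it follows that
\begin{equation}
\Big\|\sum_lV_l\psi_l\otimes\pi_{V_l}^{n-1}\Big\|^2
=\|\zeta\|^2+\frac1n\langle\zeta,b\zeta\rangle
-\frac1n\int_{\partial\Omega}w\,\langle\zeta(\rho),\beta\zeta(\rho)\rangle .
\end{equation}
The boundary integral is nonnegative. This proves the inequality, and also shows
that $T$ is well defined.
\end{proof}

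\subsection{Choice of the weight}\label{app:weight}

Let $\sS$ be the Kraus span of an isometry $V$. Let $\sT\supseteq\sS$ be a real
space of Hermitian matrices, and put $h=\dim\sT-\dim\sS$. Choose a basis
$\Id,S_1,S_2,\dots$ of $\sS$ and complete it by $H_1,\dots,H_h$ to a basis of
$\sT$. Define
\begin{equation}\label{eq:y}
x(\rho)=(\tr\rho H_j)_j,\qquad\mu(\rho)=(\tr\rho S_a)_a,\qquad y=(x,\mu).
\end{equation}
We write $\Ey$ for the conditional expectation given $y(\rho)$ when $\rho$ has
density $w$. It depends on $\sT$ but not on the basis. For a smooth map
$y\mapsto\sigma(y)\in\Omega$ with $\mu(\sigma(y))$ constant, put
\begin{equation}\label{eq:div}
\dv\sigma=\sum_{j=1}^h\frac{\partial}{\partial x_j}\tr\big(H_j\sigma(y)\big).
\end{equation}
By the chain rule and cyclicity of the trace, this equals the divergence of the
vector field $\rho\mapsto\sigma(y(\rho))$.

\begin{lemma}\label{lem:weight}
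For every $\eps>0$ there are a weight $w$ and a bounded measurable function $F$
from $\Omega$ to the Hermitian matrices on $E$ such that
\begin{equation}
\int wF=(h+\eps)\Id_E,\qquad\Ey\big(b-V^\dagger FV\big)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A\subseteq\sS$ be the set of integrals $\int w\Sigma$, where $w$
is a weight and $\Sigma:\Omega\to\sS$ is bounded and measurable with
$\Ey(b-\Sigma)\le0$. It suffices to show that $(h+\eps)\Id\in\mathcal A$.
Indeed, $F$ is then obtained from $\Sigma$ by a linear right inverse of
$B\mapsto V^\dagger BV$ that sends $\Id$ to $\Id_E$.

The constraint says that $\int\phi(y)(wb-w\Sigma)\le0$ for all bounded
$\phi\ge0$, and this is linear in the pair $(w,w\Sigma)$. Thus $\mathcal A$ is
convex. It is nonempty and closed under adding positive elements of $\sS$.
Suppose that it misses $(h+\eps)\Id$. Then a nonzero linear functional $\nu$ on
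$\sS$ satisfies $\nu\ge(h+\eps)\nu(\Id)$ on $\mathcal A$. This functional must
be positive, so we may normalize it by $\nu(\Id)=1$. Let $\Omega_\nu$ be the set
of states that restrict to $\nu$ on $\sS$. By the Hahn--Banach theorem it is
nonempty, and every Hermitian $X$ satisfies
\begin{equation}
\max_{\sigma\in\Omega_\nu}\tr(\sigma X)=\inf\{\nu(S):S\in\sS,\ S\ge X\}.
\end{equation}
Apply this to the values of $\Ey b$. Since this function is bounded, nearly
optimal $S$ and $\sigma$ can be chosen as simple functions of $y$, and $\sigma$
can then be mollified. We conclude that every weight satisfies
\begin{equation}\label{eq:sep}
\sup_\sigma\int w\,\tr\big[\sigma(y(\rho))\,b(\rho)\big]\ge h+\eps ,
\end{equation}
where the supremum runs over smooth maps $y\mapsto\sigma(y)\in\Omega_\nu$.

We construct a weight that violates~\eqref{eq:sep}. Let $\rho_1$ be a random
element of $\Omega_\nu$ such that $x(\rho_1)$ is uniform on the convex set
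$K_\nu=x(\Omega_\nu)$, relative to its affine hull. Let $\rho_2$ be independent
of $\rho_1$, with a smooth density compactly supported in the interior of
$\Omega$. For $0<\delta<1$, the density $w_0$ of $(1-\delta)\rho_1+\delta\rho_2$
is also smooth and compactly supported in the interior. Put
$w=(1-\delta)w_0+\delta/|\Omega|$. By Eq.~\eqref{eq:b} and integration by parts,
\begin{equation}\label{eq:parts}
\int w\tr(\sigma b)=\delta D+(1-\delta)\int w_0\,\dv\sigma .
\end{equation}
For fixed $\rho_2$, consider the smooth map $X:K_\nu\to K_\nu$ that sends
$x(\rho_1)$ to the $x$-coordinate of $\sigma(y((1-\delta)\rho_1+\delta\rho_2))$.
All values of $x(\sigma)$ lie in $K_\nu$, so the divergence of $X$ within the
affine hull of $K_\nu$ is $(1-\delta)\dv\sigma$. By convexity, $X(x)-x$ has
nonpositive flux through the relative boundary of $K_\nu$. The average of
$\dv X$ over $K_\nu$ is therefore at most $\dim K_\nu\le h$.
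Thus~\eqref{eq:parts} is at most $\delta D+h$, which contradicts~\eqref{eq:sep}
for small $\delta$.
\end{proof}

\subsection{The retrieval}

For isometries put $\dist(V,\hat V)=\min_\alpha\|V-e^{i\alpha}\hat V\|$.

\begin{lemma}\label{lem:retrieval}
Let $w$ be a weight and let $\eps>0$. Let $F$ be a bounded measurable function
from $\Omega$ to the Hermitian matrices on $E$ with $\int wF=c\,\Id_E$. There is
a constant $C$, depending only on $w$, $\eps$ and $\sup\|F\|$, with the
following property. Let $n\ge C$, let $\hat V$ be an isometry, let $\sT$ contain
its Kraus span, and let $P$ be an orthogonal projection on $\WW_{n-1}$ with
\begin{equation}\label{eq:P}
PfP=P(\Ey f)P\qquad\text{for all bounded }f:\Omega\to\C .
\end{equation}
Put $\lambda=\lambda_{\max}\big(\Ey(b-\hat V^\dagger F\hat V)\big)$. Then there
is a retrieval which, for \emph{every} isometry $V$, uses the memory $\pi_V^n$
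to implement exactly $p(V)\tr_E(V\cdot V^\dagger)$. It satisfies
$n(1-p(V))\le C$ and
\begin{equation}\label{eq:cost}
n\big(1-p(V)\big)\le c+\int w\lambda+4\eps
+C\Big(\frac1n+\dist(V,\hat V)^2+\|(\Id-P)\pi_V^{n-1}\|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
We first bound $TT^\dagger$ by an operator that acts trivially on $\KK$, and
then compensate for that operator by a filter. Define a Hermitian matrix on
$\YY$ by
\begin{equation}
Y(\rho)=\hat Vb(\rho)\hat V^\dagger-2\kappa(\Id-\hat V\hat V^\dagger)-F(\rho).
\end{equation}
On the range of $\hat V$, the compression of $\Ey Y$ is at most $\lambda$. Its
off-diagonal block is bounded by $\sup\|F\|$. We can therefore fix $\kappa>0$,
depending only on $w$, $\eps$ and $\sup\|F\|$, such that
$\Ey Y\le\lambda+\eps$. We take $n$ so large that $\|T\|\le2$.

\emph{Step 1.} Let $\eta\in\YY\otimes\MM_{n-1}$ be a unit vector and put
$\zeta=T^\dagger\eta$. Expand $\|T\zeta-(1-\kappa/n)\eta\|^2\ge0$ and use
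Lemma~\ref{lem:T}. This gives
\begin{equation}\label{eq:step1}
n\big(\|\zeta\|^2-1\big)\le
\langle\zeta,(b+2\kappa)\zeta\rangle-2\kappa+\kappa^2/n .
\end{equation}

\emph{Step 2.} Put $e(\rho)=\ketv{\hat V\sqrt\rho}$ and $Q=\Id-\ket e\bra e$.
Call a tensor factor excited if it lies in the range of $Q$. Let $\sN$ act on
$\WW_{n-1}$ as $(l+1)/n$ on the sector with $l$ excited factors. Let
$T_0:\HH\otimes\WW_n\to\YY\otimes\WW_{n-1}$ apply $\hat V$ to $\HH$ and $\bra e$
to the first factor. Its adjoint applies $\hat V^\dagger$, appends $e$ and
symmetrizes. By Eq.~\eqref{eq:Mn}, the vector $\zeta_0=T_0^\dagger\eta$ lies in
$\HH\otimes\MM_n$.

On $\HH\otimes\MM_n$, the map $T$ acts pointwise on $\HH$ and the first factor
as
\begin{equation}
\Xi(\rho):\ \psi\otimes\ketv X\mapsto X\rho^{-1/2}\psi,
\qquad\|\Xi(\rho)\|^2=\tr\rho^{-1}.
\end{equation}
Since $\Xi(\psi\otimes e)=\hat V\psi$, we have $T-T_0=\Xi Q$ there. If the first
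factor of a vector and exactly $l$ others are excited, symmetrization multiplies
its squared norm by at most $(l+1)/n$, and different $l$ remain orthogonal. Let
$\chi$ be the indicator function of $\{\tr\rho^{-1}>\gamma\}$. For a unit vector
$\xi\in\HH\otimes\MM_n$, split $\eta=\chi\eta+(1-\chi)\eta$ in
$\langle\zeta-\zeta_0,\xi\rangle=\langle\eta,(T-T_0)\xi\rangle$. We obtain
\begin{equation}\label{eq:step2}
\|\zeta-\zeta_0\|\le3\|\chi\eta\|+\sqrt{\gamma\langle\eta,\sN\eta\rangle}.
\end{equation}
On the sector with $l$ excitations,
$T_0(b+2\kappa)T_0^\dagger=(1-l/n)\hat V(b+2\kappa)\hat V^\dagger$. Insert this
and~\eqref{eq:step2} into~\eqref{eq:step1}, and bound the square roots by the
inequality of arithmetic and geometric means. As quadratic forms on
$\YY\otimes\MM_{n-1}$,
\begin{equation}
n(TT^\dagger-\Id)\le Y+F+\eps+C_1\chi+C_2\sN ,
\end{equation}
where $C_1$ does not depend on $\gamma$. Fix $\gamma$ so that
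$C_1\int w\chi\le\eps$.

\emph{Step 3.} By Eq.~\eqref{eq:P}, $P(Y-\lambda-\eps)P\le0$. Since $Y$ and
$\lambda$ are bounded, the Cauchy--Schwarz inequality gives
$Y\le\lambda+2\eps+C_3(\Id-P)$. Let $B$ be the compression to
$E\otimes\MM_{n-1}$ of $F+M$, where
\begin{equation}
M=\lambda+3\eps+C_1\chi+C_2\sN+C_3(\Id-P)
\end{equation}
acts on $\WW_{n-1}$ alone. We have shown that $TT^\dagger\le\Id+B/n$, with
$\|B\|$ bounded independently of $n$. For $n\ge\|B\|$ put $Z=(\Id-B/n)^{1/2}$.
Then $ZTT^\dagger Z\le\Id-B^2/n^2$, so $ZT$ is a contraction.

The retrieval applies the Kraus operator $ZT$ and keeps only $\KK$. Write
$\pi=\pi_V^{n-1}$. As $Z$ acts only on discarded systems, an input $\rho'$ is
mapped to $\tr_E\big[\bra\pi Z^2\ket\pi\,V\rho'V^\dagger\big]$. Every
$\pi(\rho)$ is a unit vector, so $\bra\pi F\ket\pi=\int wF=c\,\Id_E$ for every
$V$. Hence
\begin{equation}
\bra\pi Z^2\ket\pi=\Big(1-\frac{c+\langle\pi,M\pi\rangle}{n}\Big)\Id_E ,
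\end{equation}
which proves exactness. Finally, $\langle\pi,\lambda\pi\rangle=\int w\lambda$,
$\langle\pi,\chi\pi\rangle=\int w\chi$ and
$\langle\pi,\sN\pi\rangle\le1/n+\dist(V,\hat V)^2$. These give
Eq.~\eqref{eq:cost}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

In this subsection, all statements about convergence in probability are uniform
over the unknown channel. For part (a) we need an estimate slightly better than
the standard quantum limit. It uses the error-correction idea of Ref.~\cite{zj}.

\begin{lemma}\label{lem:estimate}
For a coherent family, two rounds of $O(N^{0.9})$ parallel queries give an
estimate $\hat\theta$ with $\sqrt N\,|\hat\theta-\theta|\to0$ in probability.
\end{lemma}

\begin{proof}
We work in a finite atlas. The family is compact and embedded, so tomography of
$\lceil N^{0.9}\rceil$ Choi states gives $\theta'$ with
$|\theta-\theta'|\le N^{-0.4}$, with probability tending to one.

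Fix $j$. By (C2) at $\theta'$, there are states $\rho_0,\rho_1$ whose difference
is orthogonal to $\sS$ and satisfies $\tr[(\rho_1-\rho_0)H_l]=c_0\delta_{jl}$.
By compactness, $c_0>0$ can be chosen independently of $\theta'$. The vectors
$\ketv{V_{\theta'}\sqrt{\rho_1}}$ and $\ketv{V_{\theta'}\sqrt{\rho_0}}$ have the
same marginal on $E$. Hence some unitary $O$ on $\KK\otimes\HH$ maps the first
to the second.

Put $\ell=\lceil N^{0.3}\rceil$ and query the channel $\ell$ times on
$2^{-1/2}\sum_{a=0,1}\ket a\ketv{\sqrt{\rho_a}}^{\otimes\ell}$. Then apply
$O^{\otimes\ell}$, controlled on $a=1$. The expectation of $\sigma_y$ on the
control qubit is $\operatorname{Im}\omega^\ell$, where
\begin{equation}
\omega=\brav{V_\theta\sqrt{\rho_0}}O\ketv{V_\theta\sqrt{\rho_1}}
=1+ic_0(\theta-\theta')_j+O(|\theta-\theta'|^2).
\end{equation}
Thus $\operatorname{Im}\omega^\ell=c_0\ell(\theta-\theta')_j+O(N^{-0.3})$. From
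$\lceil N^{0.6}\rceil$ repetitions we estimate $\theta_j$ with root mean square
error $O(N^{-0.6})$. Do this for all $j$ in parallel, and take the nearest point
of the parameter manifold.
\end{proof}

We also use the random dilation theorem~\cite{girardi,yoshida}. For all $\HH$,
$\KK$, $E$ and $n$ there is a circuit with the following property. Given $n$
parallel queries to any channel with a dilation $V_0:\HH\to\KK\otimes E$, it
implements exactly the average of the channels
$(gV_0)^{\otimes n}(\cdot)(gV_0)^{\dagger\otimes n}$ over Haar random unitaries
$g$ on $E$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
In case (a), let $E$ be as in Definition~\ref{def}, put $h_*=m$, and assign to
$\CC_\theta$ the space $\sT=\sS+\operatorname{span}\{H_j\}$. In case (b), let
$\dim E=d\dim\KK$, put $h_*=d^2-s$, and let $\sT$ consist of all Hermitian
matrices. In both cases $\sT$ has constant dimension, depends continuously on
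the channel, and satisfies $\dim\sT-\dim\sS\le h_*$.

Fix $\eps>0$. For given $(w,F)$, the integral $\int w\lambda$ of
Lemma~\ref{lem:retrieval} is continuous in $(\hat V,\sT)$. Indeed, it is the
Lebesgue integral of $\lambda_{\max}$ applied to the push-forward of
$w(b-\hat V^\dagger F\hat V)$ under $y$. The push-forward of an integrable
function depends continuously, in $L^1$, on the surjective affine map $y$.
Lemma~\ref{lem:weight} and compactness therefore give a \emph{finite} list of
pairs $(w,F)$, each with $\int wF=c\,\Id_E$ for some $c\le h_*+\eps$, such that
every channel in our set has a dilation with $\int w\lambda\le\eps$ for one of
the pairs. The scheme is the following.

\begin{enumerate}
\item Use $O(N^{0.9})$ queries to estimate the channel by a member of the set.
In case (a) use Lemma~\ref{lem:estimate}, and in case (b) use tomography. Select
the dilation $V_1$ and the pair $(w,F)$ that belong to the estimate.
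\item Convert the remaining queries into parallel queries to a random dilation
$V$. Use $\lceil N^{0.9}\rceil$ of them to prepare Choi states of $V$, and the
other $n=N-o(N)$ to prepare $\pi_V^n$.
\item Estimate $V$ up to a phase from these Choi states. Choose a unitary
$\hat g$ on $E$ for which $\hat V=\hat gV_1$ is closest to the estimate.
\item Retrieve by Lemma~\ref{lem:retrieval}, using $\hat V$, the function
$\hat gF\hat g^\dagger$, and the projection $P$ defined below.
\end{enumerate}

Dilations of the same channel differ by a unitary on $E$. By compactness,
dilations of nearby channels are close up to such a unitary. Therefore
$\dist(V,\hat V)\to0$ in probability.

In case (b), take $P=\Id$. In case (a), let $P$ project onto the closed span of
the vectors $\phi(y)\,\pi^{n-1}_{gV_{\hat\theta}}$, where $\phi$ is bounded and
$g$ is unitary on $E$. The pointwise inner product of
$\pi^{n-1}_{gV_{\hat\theta}}$ and $\pi^{n-1}_{g'V_{\hat\theta}}$ is
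$(\tr\rho\,V_{\hat\theta}^\dagger g^\dagger g'V_{\hat\theta})^{n-1}$. It is a
function of $y$, because the matrix inside lies in $\sS+i\sS$. This proves
Eq.~\eqref{eq:P}. Now write $V=gV_\theta$ and take
$\phi=e^{i(n-1)(\theta-\hat\theta)\cdot x}$. Since
$\tr(\rho V_{\hat\theta}^\dagger V_\theta)
=1+i(\theta-\hat\theta)\cdot x(\rho)+O(|\theta-\hat\theta|^2)$, we have
\begin{equation}
\big\langle\phi\,\pi^{n-1}_{gV_{\hat\theta}},\,\pi_V^{n-1}\big\rangle
=1+O\big(n|\theta-\hat\theta|^2\big).
\end{equation}
By Lemma~\ref{lem:estimate}, $\|(\Id-P)\pi_V^{n-1}\|\to0$ in probability.

Conditioned on $V$ and on all estimates, the memory is $\pi^n_V$ and the
retrieval is exact. Hence the whole scheme satisfies Eq.~\eqref{eq:exact}. The
list of pairs is finite, so one constant $C$ serves for all of them. Averaging
Eq.~\eqref{eq:cost} bounds the failure probability by $(h_*+6\eps+o(1))/N$. It
remains to let $\eps$ tend to zero slowly with $N$.
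\end{proof}

\section{Proof of upper bound}\label{app:upper}

Fix an interior point $\theta=0$ of the family, and write $V=V_0$. Use the
notation~\eqref{eq:y} and~\eqref{eq:div} with the Hamiltonians $H_1,\dots,H_m$
at this point, and write $S_a=V^\dagger B_aV$ with $B_a$ Hermitian on $E$. Let
$G=(H_1,\dots,H_m,S_1,S_2,\dots)$ and let $q$ be the length of this list. By
(C2), $K=y(\Omega)\subset\R^q$ is a convex body with nonempty interior. A
\emph{test field} is a smooth map $\sigma:\R^q\to\Omega$ that is constant
outside a compact set and for which $\mu(\sigma(y))$ is constant.

\subsection{The limiting frequency distribution}

\begin{lemma}\label{lem:limit}
Suppose that exact schemes with failure probability at most $(c+o(1))/N$ exist
for infinitely many $N$. Then there is a probability measure $f$ on $K$ such
that $\int\dv\sigma\,df\le c$ for every test field $\sigma$.
\end{lemma}

\begin{proof}
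\emph{Step 1: the memory.} Let $A_\SS$ be a Stinespring operator of the storage.
For any matrix $X:\HH\to\KK\otimes E$ put $\pi(X)=A_\SS\ketv X^{\otimes N}$,
where $A_\SS$ does not act on $E^{\otimes N}$. If $X$ dilates a channel, then
$\pi(X)$ purifies the corresponding memory state. If $\|X\|\le1$, the map
$\tr_E(X\cdot X^\dagger)$ can be completed to a channel by adding a completely
positive map, and so $\|\pi(X)\|\le1$. By homogeneity,
\begin{equation}\label{eq:poly}
\|\pi(X)\|\le\|X\|^N\qquad\text{for all }X .
\end{equation}
For $z=(t,u)\in\R^q$ with $t\in\R^m$, define the isometries
$X_z=e^{iu\cdot B/N}V_{t/N}$ and $X'_z=Ve^{iz\cdot G/N}$. All error terms below
are uniform for $z$ in bounded sets. The difference $\Delta=X_z-X'_z$ satisfies
$\Delta=O(1/N)$ and $X_z'^\dagger\Delta=O(1/N^2)$. Hence
$\|X'_z+\zeta\Delta\|^2\le1+O(1/N)$ for complex $\zeta$ with
$|\zeta|\le\sqrt N$. By~\eqref{eq:poly}, the polynomial
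$\zeta\mapsto\pi(X'_z+\zeta\Delta)$ is $O(1)$ on this disc. The Schwarz lemma
then gives
\begin{equation}\label{eq:schwarz}
\|\pi(X_z)-\pi(X'_z)\|=O(N^{-1/2}).
\end{equation}

The map $z\mapsto\pi(X'_z)$ is entire. By~\eqref{eq:poly} and the standard bound
$\|e^X\|\le e^{\lambda_{\max}(X+X^\dagger)/2}$,
\begin{equation}\label{eq:type}
\|\pi(X'_z)\|\le\exp\max_{y\in K}(-y\cdot\operatorname{Im}z).
\end{equation}
Put $k_N(z,z')=\langle\pi(X_z),\pi(X_{z'})\rangle$. By~\eqref{eq:schwarz} and
Montel's theorem, a subsequence of $k_N$ converges locally uniformly to a
positive semidefinite kernel $k$ on $\R^q$ with $k(z,z)=1$. For real $z$, the
function $v\mapsto k(z,z+v)$ is entire and obeys the bound~\eqref{eq:type} in
$v$.

Let $\Lambda=[0,L]^q$. Again by Montel's theorem, the averages
$L^{-q}\int_\Lambda k(z,z+v)\,dz$ converge along a sequence $L\to\infty$ to an
entire function $\bar k(v)$ with the same bound. Large cubes are asymptotically
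translation invariant, so $\bar k$ is positive definite on $\R^q$. Also
$\bar k(0)=1$. By the theorems of Bochner and Paley--Wiener--Schwartz,
\begin{equation}\label{eq:f}
\bar k(v)=\int e^{iv\cdot y}\,df(y)
\end{equation}
for a probability measure $f$ supported on $K$.

\emph{Step 2: the failure effect.} Let $R_0=\Id-\RR^\dagger(\Id)$, and define
matrices on $\HH$ by
\begin{equation}
\Phi(z,z')=N\bra{\pi(X_z)}R_0\ket{\pi(X_{z'})} .
\end{equation}
This is a continuous positive semidefinite kernel with
$\Phi(z,z)\le(c+o(1))\Id$. In particular it is bounded.

Let $A_\RR$ be a Stinespring operator of $\RR$. By Eq.~\eqref{eq:exact}, the map
$\psi\mapsto A_\RR(\psi\otimes\pi(X_z))$ is a Stinespring operator of a multiple
of $\CC_{t/N}$. The dilation $V_{t/N}$ is minimal by (C1). Hence this map equals
$J_zV_{t/N}$ for a contraction $J_z$ defined on $E$. It follows that
\begin{equation}\label{eq:Gamma}
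k_N(z,z')\Id-\frac1N\Phi(z,z')=V_{t/N}^\dagger\,\Gamma\,V_{t'/N},
\qquad\Gamma=J_z^\dagger J_{z'} .
\end{equation}
Only the entries $\bra{i,a}\Gamma\ket{i,b}$ with equal outcomes contribute, so
we set the others to zero. Equation~\eqref{eq:Gamma} gives
$V^\dagger(\Gamma-k_N)V=O(1/N)$. By (C1), this implies $\Gamma-k_N=O(1/N)$. We
can now expand~\eqref{eq:Gamma} to first order:
\begin{equation}\label{eq:Phi}
\Phi(z,z')=-ik_N(z,z')\,(t'-t)\cdot H-NV^\dagger(\Gamma-k_N)V+O(1/N).
\end{equation}
The second term lies in $\sS+i\sS$.

\emph{Step 3: testing.} Write a test field as
$\sigma=\sigma_\infty+\tau$, with $\sigma_\infty$ constant and $\tau$ compactly
supported. We use the convention $\tau(y)=\int e^{iv\cdot y}\hat\tau(v)\,dv$.
The matrices
\begin{equation}
\Phi_y=(2\pi L)^{-q}\iint_{\Lambda^2}e^{i(z-z')\cdot y}\,\Phi(z,z')\,dz\,dz'
\end{equation}
are positive. By Fourier inversion,
$\int\Phi_y\,dy=L^{-q}\int_\Lambda\Phi(z,z)\,dz$. Therefore
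\begin{equation}
0\le\int\tr[\Phi_y\sigma(y)]\,dy\le c+o(1)
+L^{-q}\iint_{\Lambda^2}\tr\big[\Phi(z,z')\hat\tau(z'-z)\big]\,dz\,dz' .
\end{equation}
We have $\tr(S\hat\tau)=0$ for all $S\in\sS$, so the second term
of~\eqref{eq:Phi} drops out. The function $\varphi=\dv\sigma$ has Fourier
transform $\hat\varphi(v)=\sum_{j\le m}iv_j\tr(H_j\hat\tau(v))$. Letting
$N\to\infty$ at fixed $L$, we obtain
\begin{equation}
L^{-q}\iint_{\Lambda^2}k(z,z')\,\hat\varphi(z'-z)\,dz\,dz'\le c .
\end{equation}
Since $\hat\varphi$ decays rapidly, along our sequence $L\to\infty$ the left
side tends to $\int\bar k\hat\varphi\,dv=\int\varphi\,df$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
By Lemma~\ref{lem:limit} it suffices to find, for each $0<\delta<1$, a test
field with $\dv\sigma\ge m(1-\delta)^{1/m}$ on $K$.

Let $K_\mu=\{x:(x,\mu)\in K\}\subset\R^m$. Choose $\nu$ such that the volume of
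$K_\nu$ satisfies $|K_\nu|>(1-\delta)\sup_\mu|K_\mu|>0$, and put
$\Omega_\nu=\{\rho\in\Omega:\mu(\rho)=\nu\}$. Every nonempty slice $K_\mu$ has a
bounded open convex neighborhood $O_\mu$ with $|K_\nu|/|O_\mu|\ge1-\delta$. By
the theorems of Brenier~\cite{brenier} and Caffarelli~\cite{caffarelli}, the
uniform distribution on $O_\mu$ is carried to the uniform distribution on
$K_\nu$ by a $C^1$ map $X$ that is the gradient of a convex function. Its
Jacobian matrix is positive, with determinant $|K_\nu|/|O_\mu|$. The inequality
of arithmetic and geometric means gives $\dv X\ge m(1-\delta)^{1/m}$.

Compose $X$ with a Borel right inverse of $x:\Omega_\nu\to K_\nu$, extend the
result by a constant, and mollify. This yields a smooth map
$\sigma_\mu:\R^m\to\Omega_\nu$ with the same bound on its divergence in a
neighborhood of $K_\mu$. By compactness of $K$, that neighborhood contains
$K_{\mu'}$ for all $\mu'$ close to $\mu$. Combine finitely many maps
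$\sigma_\mu$ by a partition of unity in the variable $\mu$. The bound is
preserved, because~\eqref{eq:div} involves only derivatives in $x$. Finally,
interpolate to a constant element of $\Omega_\nu$ outside a neighborhood of $K$.
\end{proof}

\section{Von Neumann measurements}\label{app:vn}

We prove the two claims in Eq.~\eqref{eq:vn}.

\subsection{The bound for every $N$}

\begin{proof}
Describe the measurement by the unitary matrix $W$ with rows $\bra{u_i}$, so
that $u_i=(\overline{W_{ia}})_a$. Expand $C^{\otimes N}$ over outcome strings,
and expand $\SS$ over Kraus operators. The memory state becomes
$\sum_\alpha\ket{\pi_\alpha(W)}\bra{\pi_\alpha(W)}$. Each $\pi_\alpha$ is a
polynomial in the entries of $W$, homogeneous of some degree $n_i$ in row $i$,
with $\sum_in_i=N$. Let $R_1,\dots,R_d$ be the effects of the retrieval and
$R_0$ its failure effect. Fix $\pi=\pi_\alpha$ and put $\psi_i=u_i\otimes\pi$.
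Exactness implies
\begin{equation}\label{eq:zero}
R_k\psi_i=0\quad\text{on }U(d),\qquad\text{for }k\notin\{0,i\}.
\end{equation}

Inner products below are taken in $L^2(U(d))$. Let $L_{ji}$ be the complexified
generators of left translations. They are the derivations determined by
\begin{equation}
L_{ji}W_{ka}=\delta_{ik}W_{ja},\qquad
L_{ji}\overline{W_{ka}}=-\delta_{jk}\overline{W_{ia}} .
\end{equation}
Under left translations, polynomials of degree $n$ embed into copies of
$(\C^d)^{\otimes n}$. On $\C^d\otimes(\C^d)^{\otimes n}$, the Hermitian operator
$\sum_{i,j}\ket i\bra j\otimes L_{ji}$ is the sum of the transpositions of the
first factor with the others. This is a Jucys--Murphy element. Its eigenvalues
are contents of boxes in Young diagrams with at most $d$ rows, so they are at
least $1-d$. Moreover, $L_{ji}\det W=\delta_{ij}\det W$ and $|\det W|=1$. Hence,
whenever all the functions $\varphi_j\det W$ are polynomials,
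\begin{equation}\label{eq:JM}
\sum_{i,j}\langle\varphi_i,(L_{ji}+d\,\delta_{ij})\varphi_j\rangle\ge0 .
\end{equation}

The functions $\overline{W_{ja}}\det W$ are cofactors of $W$. We may therefore
apply~\eqref{eq:JM}, componentwise, to $\varphi_j=c_jR_0^{1/2}\psi_j$ with
$c_j=(n_j+d-1)^{-1/2}$. We have $L_{ii}\psi_i=(n_i-1)\psi_i$. For $i\ne j$,
Eq.~\eqref{eq:zero} and its derivative give
$\langle\psi_i,R_kL_{ji}\psi_j\rangle=0$ for all $k\ge1$. Consequently
\begin{equation}
\langle\psi_i,R_0L_{ji}\psi_j\rangle
=\langle u_i\otimes\pi,\,-u_i\otimes\pi+u_j\otimes L_{ji}\pi\rangle
=-\|\pi\|^2 .
\end{equation}
Now~\eqref{eq:JM} and two applications of the inequality of arithmetic and
geometric means give
\begin{equation}
\sum_i\langle\psi_i,R_0\psi_i\rangle\ge\|\pi\|^2\sum_{i\ne j}c_ic_j
\ge\|\pi\|^2\,\frac{d(d-1)}{N/d+d-1}.
\end{equation}
Sum over $\alpha$. The left side becomes $d(1-\bar p)$, where $\bar p$ is the
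Haar average of the success probability, and $\sum_\alpha\|\pi_\alpha\|^2=1$.
Thus $\bar p\le N/(N+d(d-1))$.
\end{proof}

\subsection{Parallel storage is suboptimal}

\begin{proof}
Put $m=d(d-1)$. If the claim is false, there are parallel schemes with failure
probability at most $(m+o(1))/N$ for infinitely many $N$. After a recorded
random rotation, the marginal state $\omega_N$ of the probes commutes with
$U^{\otimes N}$ for every unitary $U$. Apply Lemma~\ref{lem:limit} at the
computational basis. There $\sS$ consists of the diagonal matrices, and we may
take the $H_j$ to be a basis of the Hermitian matrices with zero diagonal. Thus
$y$ identifies $K$ with $\Omega$, and we obtain a probability measure $f$ on
$\Omega$ with $\int\dv\sigma\,df\le m$ for all test fields.

Parallel storage has
$\langle\pi(X),\pi(X')\rangle=\tr[\omega_N(X^\dagger X')^{\otimes N}]$. Also
$X_z'^\dagger X'_{z+v}=e^{iv\cdot G/N}+O(N^{-2})$. Equation~\eqref{eq:f}
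therefore gives, for every Hermitian $X$,
\begin{equation}
\int e^{i\tr(\rho X)}\,df(\rho)
=\lim_N\tr\big[\omega_N(e^{iX/N})^{\otimes N}\big],
\end{equation}
with the limit taken along the subsequence chosen there. It follows that $f$ is
unitarily invariant.

Let $\Delta$ be the diagonal part of $\rho+\eps\Id$. The formula
$\sigma(\rho)=\frac1d\Delta^{-1/2}(\rho+\eps\Id)\Delta^{-1/2}$ defines a state
with uniform diagonal in a neighborhood of $\Omega$, and it extends to a test
field. Its divergence is $\frac1d\sum_{i\ne j}(\Delta_{ii}\Delta_{jj})^{-1/2}$.
Letting $\eps\to0$, we get
\begin{equation}
\int\frac1d\sum_{i\ne j}(\rho_{ii}\rho_{jj})^{-1/2}\,df(\rho)\le m .
\end{equation}
The integrand is at least $m$, with equality only when all $\rho_{ii}$ equal
$1/d$. Hence the diagonal of $\rho$ is uniform $f$-almost surely. By unitary
invariance the same holds in every basis, so $f$ is the point mass at $\Id/d$.

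For any $a>0$ there is a test field that, near this point, equals $\Id/d$ plus
$a$ times the off-diagonal part of $\rho$. Its divergence at $\Id/d$ is $am$.
For $a>1$ this is a contradiction.
\end{proof}

\end{document}
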